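# A Short Proof of Support Recovery in Distributed Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression data are spread over machines with little bandwidth, the support of a sparse coefficient vector can be estimated by voting. Each machine reports the indices of its large debiased lasso coordinates, and a fusion center counts the reports. Fonseca and Nadler proved that this scheme recovers the support exactly at signal strengths too low for a single machine. In this work we give a short proof of both of their recovery theorems, with the same thresholds, signal to noise conditions and success probability. The main simplification is that the precision matrix estimator need not be shown to be accurate: three elementary inequalities control the normalization of the debiased lasso. We also prove the required bias bound directly, so that no result on the debiased lasso is assumed. As a by-product, the sample size condition no longer involves the sparsity of the precision matrix.

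**MSC subject classifications:** Primary 62J07, 62J05; secondary 68W15.

**Keywords:** debiased lasso, support recovery, voting, leave-one-out.

## 1. Introduction

Many datasets are held by a large number of devices, each able to send only a short message to a common center. For high dimensional models, even one full parameter vector per device may be too costly. It is thus of interest to understand what can be learned from a few indices per device.

This paper concerns sparse linear regression. Each of $M$ machines holds an independent copy of

$$Y=\mathbf X\theta^*+w, \tag{1}$$

where $\mathbf X\in\mathbb R^{n\times d}$ has i.i.d. $N(0,\Sigma)$ rows, $w\sim N(0,\sigma^2\mathbf I_n)$ is independent of $\mathbf X$, and $\sigma$ is known. The center seeks the support $\mathcal S$ of $\theta^*$, whose size is $K\ge1$.

Fonseca and Nadler (2023) proposed a voting scheme for this task. Their main results, Theorems 1 and 2 of the revised version of their paper, give conditions under which it returns $\mathcal S$ with probability at least $1-(K+1)/d$. Their proof rests on an error analysis of an estimator of $\Omega=\Sigma^{-1}$, and on a theorem of Javanmard and Montanari (2018) about the bias of the debiased lasso.

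Our contribution is a single short proof of both theorems. It removes the first ingredient and replaces the second by a direct argument. Apart from scalar tail bounds, the only result we quote is the standard restricted eigenvalue bound for Gaussian matrices.

Section 2 reviews related work, and Sections 3 and 4 recall the estimator and the scheme. Section 5 states the theorems and compares the two proofs. Section 6 is a brief discussion. The complete proof is given in the Appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$, $e_k$ for the $k$-th basis vector, and $X_k=\mathbf Xe_k$. On $\mathbb R^n$ we use the normalized inner product $\langle u,v\rangle=u^\top v/n$, with norm $\|\cdot\|_n$. The number of nonzero entries of $v$ is $\|v\|_0$, and $\|\mathbf A\|_\infty$ is the largest $\ell_1$ norm of a row of $\mathbf A$. The standard Gaussian upper tail is $\Phi^c$. The symbol $\lesssim$ hides a factor that depends only on the constants $C_{\min},C_{\max}$ of Assumption 1.

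## 2. Review of previous works

Debiased lasso estimators go back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). From the first two papers we take the representation of the estimator through the residual of one column regressed on the others. The third bounds the variance of a related estimator without estimating $\Omega$ consistently, and our Lemma 3 is in this spirit. When $\Omega$ is dense, van de Geer (2019) showed that the variance of a debiased lasso need not approach the diagonal of $\Omega$.

For Gaussian designs, Javanmard and Montanari (2018) sharpened the bias bound by removing one column from the design and using the sparsity of the lasso. Both this idea and the rate in our Lemma 4 are theirs. Bellec and Zhang (2022) obtained finer results by Gaussian interpolation. We also use standard lasso arguments: error and sparsity bounds (Zhang and Huang, 2008; Bickel, Ritov and Tsybakov, 2009), duality (Osborne, Presnell and Turlach, 2000), and non-expansiveness of the fit (Tibshirani and Taylor, 2012). We prove the forms that we need.

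In the distributed setting, Lee et al. (2017) averaged full debiased lasso vectors. Amiraz, Krauthgamer and Nadler (2022) analyzed thresholding and voting for sparse normal means. Recently, Chang et al. (2026) studied signed voting for quantile regression. Their guarantees concern estimation error and communication, rather than exact recovery.

The work closest to ours is Fonseca and Nadler (2023), and we know of no other proof of its theorems. We keep its overall plan, which is to bound the probability of a single vote and then apply Chernoff's method.

## 3. Background on lasso and debiased lasso

For a response $R\in\mathbb R^n$, a penalty $\nu>0$ and a set $I\subseteq[d]$, let

$$\operatorname{Lasso}(R,\nu,I)=\arg\min_{\operatorname{supp}(\vartheta)\subseteq I}\Big\{\tfrac12\|R-\mathbf X\vartheta\|_n^2+\nu\|\vartheta\|_1\Big\}.$$

Ties are broken by least Euclidean norm. The minimizer $\hat\vartheta$ satisfies the optimality conditions

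$$\langle X_k,R-\mathbf X\hat\vartheta\rangle=\nu\zeta_k,\qquad |\zeta_k|\le1,\qquad \zeta_k\hat\vartheta_k=|\hat\vartheta_k|,\qquad k\in I. \tag{2}$$

The debiased lasso uses two penalties, $\lambda$ and $\mu$. For each $j\in[d]$, set

$$\hat\gamma=\operatorname{Lasso}(X_j,\mu,[d]\setminus\{j\}),\qquad z=X_j-\mathbf X\hat\gamma,\qquad t=\|z\|_n^2+\mu\|\hat\gamma\|_1, \tag{3}$$

and let $(e_j-\hat\gamma)^\top/t$ be the $j$-th row of $\hat\Omega$. With $\tilde\theta=\operatorname{Lasso}(Y,\lambda,[d])$ and $\hat\Sigma=\mathbf X^\top\mathbf X/n$, the debiased lasso and its normalized coordinates are

$$\hat\theta=\tilde\theta+\tfrac1n\hat\Omega\mathbf X^\top(Y-\mathbf X\tilde\theta),\qquad \hat\xi_j=\frac{\sqrt n\,\hat\theta_j}{\sigma(\hat\Omega\hat\Sigma\hat\Omega^\top)_{jj}^{1/2}}. \tag{4}$$

**Remark 3.1.** The quantity $t$ is that of van de Geer et al. (2014), and is the $\tilde\tau_j^2$ analyzed in the appendix of Fonseca and Nadler (2023). Their Algorithm 1 displays an extra factor $1/2$ in its first term, which is absent from their proofs.

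## 4. Distributed support estimation by voting

The scheme of Fonseca and Nadler (2023) has a coefficient threshold $\tau>0$ and a vote threshold $V_T>0$.

> **Algorithm 1: Voting scheme**
>
> 1. Machine $m$ evaluates (4) on its own data and transmits $\mathcal S^m=\{j:|\hat\xi_j^m|>\tau\}$.
> 2. The center counts the votes $V_j=|\{m:j\in\mathcal S^m\}|$.
> 3. The center returns $\hat{\mathcal S}=\{j:V_j>V_T\}$.

## 5. Theoretical results

The following assumptions are all implied by Assumptions 1–8 of Fonseca and Nadler (2023), once $d\ge3$.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$, where $C_{\min}>0$ and $C_{\max}\ge1$. Also, $\Sigma_{kk}\le1$ for all $k$.

**Assumption 2.** No row of $\Omega$ has more than $K_\Omega$ nonzero entries off the diagonal, and $\|(\Sigma_{J,J})^{-1}\|_\infty\le\rho$ whenever $|J|\le K$.

**Assumption 3.** The penalties are nonrandom and may differ between machines. They satisfy

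$$8\le\frac{\lambda}{\sigma}\sqrt{\frac n{\ln d}}\le\kappa_{\max},\qquad 8\le\mu\sqrt{\frac n{\ln d}}\le\kappa_\Omega.$$

**Assumption 4.** We have $d\ge3$ and $n\ge cK\ln d$, for a sufficiently large constant $c=c(C_{\min},C_{\max},\kappa_\Omega)$.

**Assumption 5.** For a signal to noise ratio (SNR) $r>0$,

$$\min_{j\in\mathcal S}|\theta_j^*|\ge\sigma\sqrt{\frac{4r\ln d}{C_{\min}\,n}}.$$

The threshold $\tau$ includes a margin $\epsilon$ for the bias. As in the original theorems, $\epsilon$ is any number such that

$$\epsilon\ge2\delta_R\sqrt{\frac{C_{\max}}{\ln d}},\qquad \delta_R=C\,\frac{\ln d}{\sqrt n}\Big(\rho\sqrt K+\min\{K,K_\Omega\}\Big). \tag{5}$$

Here $C=C(C_{\min},C_{\max},\kappa_{\max},\kappa_\Omega)$ is the constant of the bias bound, Lemma 4. In both theorems, the threshold and the SNR condition have the form

$$\tau=\sqrt{2\ln d}\,\Big(\sqrt\alpha+\frac\epsilon2\Big),\qquad r\ge\left(\sqrt\alpha+\epsilon-\sqrt{\frac1{\ln d}\ln\frac{y}{\sqrt{\ln y}}}\right)^2. \tag{6}$$

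The first theorem treats a high threshold, at which each machine sends very few indices.

**Theorem 1.** *Suppose that Assumptions 1–5 hold, that $V_T=\ln d$, and that*

$$120\ln d\le M\le\frac{d\ln d}{2e^3}.$$

*If (6) holds with $\alpha=1$ and $y=M/(40\ln d)$, then $\Pr(\hat{\mathcal S}=\mathcal S)\ge1-(K+1)/d$.*

The second theorem spends more communication in order to detect weaker signals.

**Theorem 2.** *Suppose that Assumptions 1–5 hold, that $M=d^\beta>100\ln d$, that $5/\ln d<\alpha\le1$, and that*

$$2e\,d^{\beta-\alpha}e^{2\ln d/V_T}<V_T<\frac{d^\beta}{100}.$$

*If (6) holds with*

$$y=\frac{d^{\alpha+\beta}}{16(\ln d+V_T)d^\alpha+8d^\beta},$$

*then $\Pr(\hat{\mathcal S}=\mathcal S)\ge1-(K+1)/d$.*

These SNR conditions are exactly those of Fonseca and Nadler (2023). In their notation, $c(d,M)=40\sqrt{\ln y}$ in Theorem 1 and $c(\alpha,\beta,d,V_T)=8\sqrt{\ln y}$ in Theorem 2.

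### 5.1. Comparison to the proof of Fonseca and Nadler (2023)

The original proof uses fourteen lemmas, five corollaries and Theorem 3.13 of Javanmard and Montanari (2018). Ours uses four lemmas, one of which takes the place of that theorem. There are three sources of savings.

*Normalization.* To bound the denominator in (4), the original proof shows in turn that $t$ is close to $1/\Omega_{jj}$, that the rows of $\hat\Omega$ are accurate in $\ell_1$ and $\ell_2$, and that $(\hat\Omega\hat\Sigma\hat\Omega^\top)_{jj}$ is close to $\Omega_{jj}$. This requires $n$ of order at least $(K_\Omega+1)^2\ln d$. Lemma 3 obtains the needed bounds in a few lines, with no consistency statement and no condition on $K_\Omega$.

*Bias.* Javanmard and Montanari first analyze the estimator with known $\Omega$, and then pass to $\hat\Omega$. Lemma 4 applies their leave-one-out idea directly to the fitted residual $z$. It bounds the bias by one coordinate of the lasso error, and bounds that coordinate by the bias. Combining the two inequalities finishes the argument.

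*Votes.* We work with an exactly Gaussian variable and a single good event, so no conditional distribution functions are needed. One computation covers both theorems.

**Remark 5.1.** The original theorems take the unspecified constant $C$ from Javanmard and Montanari (2018), where it depends on the same four parameters as ours. Our argument also covers that particular choice. Appendix B only needs the conclusions of Lemmas 3 and 4 to hold with probability $1-1/d$. Under the original assumptions, with $d$ large, their constant has this property.

## 6. Summary and Discussion

Exact recovery by voting needs the variance of the debiased lasso to lie between two constants, but does not need its limiting value. These two bounds follow from the optimality conditions of the nodewise lasso, which shortens the proof considerably.

The same observation weakens the sample size condition from $n\ge c\max\{K,(K_\Omega+1)^2\}\ln d$ to $n\ge cK\ln d$. The guarantees therefore extend to dense precision matrices, and sparsity of $\Omega$ serves only to reduce the margin in (5). Our proof uses Gaussianity to make a regression residual independent of the remaining columns. Other designs would require a substitute for this step.

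## Appendix A: Auxiliary Lemmas

Throughout the Appendix, Assumptions 1–5 are in force. Fix one machine and one index $j$, and let $\hat\gamma,z,t$ be as in (3).

### A.1. A high probability event

We use the elementary tail bounds

$$2\Phi^c(x)\le e^{-x^2/2}\quad(x\ge0),\qquad \Phi^c(x)\ge\frac{e^{-x^2/2}}{2\sqrt{2\pi}\,x}\quad(x\ge1), \tag{7}$$

$$\Pr\big(|\chi_n^2/n-1|\ge x\big)\le2e^{-nx^2/8}\quad(0<x\le1). \tag{8}$$

For (8), see Wainwright (2019, Chapter 2). We also use Theorem 1 of Raskutti, Wainwright and Yu (2010). For i.i.d. $N(0,\Sigma)$ rows with $\max_k\Sigma_{kk}\le1$, it gives universal constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n}$,

$$\|\mathbf Xv\|_n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\tfrac{\ln d}n}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^d. \tag{9}$$

The population versions of $\hat\gamma$ and $z$ are

$$\gamma=e_j-\Omega e_j/\Omega_{jj},\qquad u=X_j-\mathbf X\gamma.$$

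Note that $\gamma_j=0$ and $\|\gamma\|_0\le K_\Omega$. Since $\Sigma(e_j-\gamma)=e_j/\Omega_{jj}$, the vector $u\sim N(0,\Omega_{jj}^{-1}\mathbf I_n)$ is independent of $\big(w,(X_k)_{k\ne j}\big)$. Comparing variances in $X_j=\mathbf X\gamma+u$, and using Assumption 1, gives

$$C_{\min}\le\Omega_{jj}^{-1}=\Sigma_{jj}-\gamma^\top\Sigma\gamma\le1. \tag{10}$$

Let $h=\tilde\theta-\theta^*$ be the lasso error. Define the leave-one-out lasso and its error by

$$\theta^\circ=\operatorname{Lasso}(Y-\theta_j^*X_j,\lambda,[d]\setminus\{j\}),\qquad h^\circ=\theta^\circ-(\theta^*-\theta_j^*e_j).$$

The vector $\mathbf Xh^\circ$ is a function of $\big(w,(X_k)_{k\ne j}\big)$, and hence is independent of $u$. Finally, put $a=\sqrt{C_{\min}}/8$ and $L=\lfloor32C_{\max}K/a^2\rfloor+1$, so that $8K\le L\lesssim K$.

**Lemma 1.** *With probability at least $1-d^{-2}$, all of the following hold:*

- **(E1)** $\|\mathbf Xv\|_n\ge a\|v\|_2$ *whenever* $\|v\|_1\le\sqrt{2L}\,\|v\|_2$.
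- **(E2)** $\|\mathbf Xv\|_n^2\le2v^\top\Sigma v$ *for all* $v\in\{-1,0,1\}^d$ *with* $\|v\|_0\le L$. *In particular,* $\|X_k\|_n^2\le2$ *for all* $k$.
- **(E3)** $\|X_j\|_n^2-\|\mathbf X\gamma\|_n^2\ge C_{\min}/2$.
- **(E4)** $\max_k|\langle w,X_k\rangle|\le\lambda/2$, $\ \max_{k\ne j}|\langle u,X_k\rangle|\le\mu/2$, *and* $|\langle u,\mathbf Xh^\circ\rangle|\le\mu\|\mathbf Xh^\circ\|_n$.

We call this event $\mathcal E$. The remaining three lemmas are deterministic consequences of it.

### A.2. Bounds on the lasso

**Lemma 2.** *Assume (E1) and (E2). Let $\vartheta$ be supported in $I$, with $\|\vartheta\|_0\le s\le K$, and let $\eta\in\mathbb R^n$ satisfy $\max_{k\in I}|\langle\eta,X_k\rangle|\le\nu/2$. Then $\hat\vartheta=\operatorname{Lasso}(\mathbf X\vartheta+\eta,\nu,I)$ and its error $g=\hat\vartheta-\vartheta$ satisfy*

$$\max_{k\in I}|\langle X_k,\mathbf Xg\rangle|\le2\nu,\qquad\|\mathbf Xg\|_n\lesssim\nu\sqrt s,\qquad\|g\|_1\lesssim\nu s,\qquad\|\hat\vartheta\|_0<L.$$

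On $\mathcal E$, this lemma applies to $\tilde\theta$ and to $\theta^\circ$, with $(\eta,\nu,s)=(w,\lambda,K)$. If $K_\Omega<K$, it also applies to $\hat\gamma$, with $(\eta,\nu,s)=(u,\mu,K_\Omega)$.

### A.3. Properties of the debiased lasso

The optimality conditions (2) for $\hat\gamma$ give

$$\max_{k\ne j}|\langle z,X_k\rangle|\le\mu,\qquad\langle z,X_j\rangle=\|z\|_n^2+\langle z,\mathbf X\hat\gamma\rangle=t. \tag{11}$$

They also show that $z\ne0$ almost surely, since $z=0$ forces $\hat\gamma=0$ and then $X_j=0$. Define

$$b=\langle z,\mathbf X(h-h_je_j)\rangle=\langle z,\mathbf Xh\rangle-th_j,\qquad Q=\frac t{\|z\|_n},\qquad G=\frac{\sqrt n\,\langle z,w\rangle}{\sigma\|z\|_n}. \tag{12}$$

Since $z$ depends only on $\mathbf X$, the variable $G$ is exactly $N(0,1)$. In (4) we have $(\hat\Omega\hat\Sigma\hat\Omega^\top)_{jj}=Q^{-2}$ and

$$\hat\theta_j=\tilde\theta_j+\frac{\langle z,w-\mathbf Xh\rangle}t=\theta_j^*+\frac{\langle z,w\rangle-b}t.$$

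Therefore,

$$\hat\xi_j=G+\frac{\sqrt n\,Q}\sigma\Big(\theta_j^*-\frac bt\Big). \tag{13}$$

The next two lemmas control the scale $Q$ and the bias $b/t$.

**Lemma 3.** *On $\mathcal E$, $\ C_{\min}/2\le t\le Q^2\le2$.*

**Lemma 4.** *There is a constant $C=C(C_{\min},C_{\max},\kappa_{\max},\kappa_\Omega)$ such that on $\mathcal E$, $\ \sqrt n\,|b|/t\le\sigma\delta_R$, with $\delta_R$ as in (5).*

## Appendix B: Proofs of Theoretical Results

**Proof of Theorems 1 and 2.** We first check that in both theorems

$$2eMd^{-\alpha}d^{2/V_T}\le V_T,\qquad \frac{2(\ln d+V_T)}M+\frac1d\le\frac1{8y}\le\frac1{20}. \tag{14}$$

In Theorem 1, $d^{2/V_T}=e^2$ and $1/(8y)=5\ln d/M$, so (14) follows from the bounds on $M$. In Theorem 2, the first inequality is assumed. The other two follow from $\alpha\le1$ and

$$\frac1{8y}=\frac{2(\ln d+V_T)}M+d^{-\alpha}<0.04+e^{-5}<\frac1{20}.$$

Let $\ell=\ln y$ and $x=\sqrt{2\ell-\ln\ell}$. The SNR condition in (6) implies that

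$$(\sqrt\alpha+\epsilon-\sqrt r)\sqrt{2\ln d}\le x. \tag{15}$$

By (14), $\ell\ge\ln(5/2)>0.9$, and so $1\le x^2\le5\ell/2$. Hence, by (7),

$$\Phi^c(x)\ge\frac{\sqrt\ell}{2\sqrt{2\pi}\,xy}\ge\frac1{2\sqrt{5\pi}\,y}\ge\frac1{8y}. \tag{16}$$

*A single vote.* By (5), (13) and Lemmas 3 and 4, outside an event of probability at most $1/d$,

$$\Big|\hat\xi_j-G-\frac{\sqrt n\,Q}\sigma\theta_j^*\Big|\le\sqrt2\,\delta_R\le\frac\epsilon2\sqrt{2\ln d},\qquad Q\ge\sqrt{\frac{C_{\min}}2}. \tag{17}$$

Suppose that $j\notin\mathcal S$. Under (17), a vote for $j$ requires $|G|>\sqrt{2\alpha\ln d}$. By (7), each machine votes for $j$ with probability at most $d^{-\alpha}+1/d$. Thus $\mathbb EV_j\le2Md^{-\alpha}$.

Suppose that $j\in\mathcal S$. Under (17), Assumption 5 gives $\sqrt n\,Q|\theta_j^*|/\sigma\ge\sqrt{2r\ln d}$. By (15), the machine then votes for $j$ whenever $\operatorname{sign}(\theta_j^*)\,G>x$. So it votes with probability at least $\Phi^c(x)-1/d$. By (14) and (16), $\mathbb EV_j\ge2(\ln d+V_T)$.

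*Counting the votes.* As $V_j$ is a sum of independent Bernoulli variables, $\mathbb E\,q^{V_j}\le\exp\{(q-1)\mathbb EV_j\}$ for every $q>0$. For $j\notin\mathcal S$, take $q=e\,d^{2/V_T}$. Then $q\,\mathbb EV_j\le V_T$ by (14), and Markov's inequality gives

$$\Pr(V_j>V_T)\le q^{-V_T}e^{V_T}=d^{-2}.$$

For $j\in\mathcal S$, take $q=1/e$. Since $1-1/e>1/2$,

$$\Pr(V_j\le V_T)\le e^{V_T-\mathbb EV_j/2}\le d^{-1}.$$

Summing over $j$ yields $\Pr(\hat{\mathcal S}\ne\mathcal S)\le(K+1)/d$. $\square$

## Appendix C: Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** For $c$ large, $9\sqrt{2L\ln d/n}\le a$, so (9) implies (E1).

For a fixed $v$, $\|\mathbf Xv\|_n^2$ is distributed as $(v^\top\Sigma v)\chi_n^2/n$. Condition (E2) involves at most $(3d)^L$ vectors, and we apply (8) to each with $x=1$. By (10), the two terms in (E3) have means that are at most $1$ and differ by at least $C_{\min}$. We apply (8) to each with $x=C_{\min}/4$. Altogether, (E1)–(E3) fail with probability at most

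$$c_1e^{-c_2n}+2(3d)^Le^{-n/8}+4e^{-nC_{\min}^2/128},$$

which is below $d^{-3}$ for $c$ large.

Condition (E4) involves $2d$ inner products $\langle\omega,v\rangle$. In each of them $\omega\sim N(0,\varsigma^2\mathbf I_n)$ is independent of $v$, with $\varsigma=\sigma$ for $\omega=w$ and $\varsigma\le1$ for $\omega=u$. By (7), each satisfies

$$|\langle\omega,v\rangle|\le\varsigma\|v\|_n\sqrt{8\ln d/n}$$

except with probability $d^{-4}$. Together with $\|X_k\|_n\le\sqrt2$ and Assumption 3, these bounds imply (E4). The total failure probability is at most $3d^{-3}\le d^{-2}$. $\square$

**Proof of Lemma 2.** By (2),

$$\langle X_k,\mathbf Xg\rangle=\langle X_k,\eta\rangle-\nu\zeta_k,\qquad k\in I, \tag{18}$$

which gives the first claim. Let $T=\operatorname{supp}(\vartheta)$, and note that $\zeta_kg_k=|g_k|$ for $k\in I\setminus T$. Multiplying (18) by $g_k$ and summing,

$$\|\mathbf Xg\|_n^2\le\tfrac\nu2\big(3\|g_T\|_1-\|g_{T^c}\|_1\big).$$

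Thus $\|g\|_1\le4\|g_T\|_1\le4\sqrt s\,\|g\|_2$. So (E1) applies to $g$, and $\|g_T\|_1\le\sqrt s\,\|\mathbf Xg\|_n/a$. It follows that $\|\mathbf Xg\|_n\le2\nu\sqrt s/a$ and $\|g\|_1\le8\nu s/a^2$.

Suppose that $\hat\vartheta$ has at least $L$ nonzero entries. Let $v$ equal $-\zeta_k$ on $L$ of them and zero elsewhere. By (18) and (E2),

$$\frac{L\nu}2\le\langle\mathbf Xv,\mathbf Xg\rangle\le\sqrt{2C_{\max}L}\cdot\frac{2\nu\sqrt K}a.$$

This gives $L\le32C_{\max}K/a^2$, contrary to the choice of $L$. $\square$

**Proof of Lemma 3.** By (11) and Cauchy–Schwarz, $Q\le\|X_j\|_n\le\sqrt2$. By (3), $\|z\|_n^2\le t$, so $Q^2\ge t$. Finally, $\|z-u\|_n^2\ge0$ and (E4) give

$$\|z\|_n^2\ge2\langle u,z\rangle-\|u\|_n^2\ge2\langle u,X_j\rangle-\|u\|_n^2-\mu\|\hat\gamma\|_1.$$

Hence $t\ge\|X_j\|_n^2-\|X_j-u\|_n^2\ge C_{\min}/2$, by (E3). $\square$

**Proof of Lemma 4.** We have $t\ge C_{\min}/2$ and $\sqrt n\,\lambda\mu\le\kappa_{\max}\kappa_\Omega\,\sigma\ln d/\sqrt n$. It therefore suffices to prove that

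$$|b|\lesssim\lambda\mu\big(\rho\sqrt K+\min\{K,K_\Omega\}\big). \tag{19}$$

If $K\le K_\Omega$, then (11) and Lemma 2 give $|b|\le\mu\|h\|_1\lesssim\lambda\mu K$, as required.

Assume from now on that $K_\Omega<K$. The support $J$ of $\Omega e_j$ then has at most $K$ elements. Since $\Sigma_{J,J}(\Omega e_j)_J=(e_j)_J$, the vector $(\Omega e_j)_J$ is a column of the symmetric matrix $(\Sigma_{J,J})^{-1}$, so its $\ell_1$ norm is at most $\rho$. Using $\Omega_{jj}\ge1$, and Lemma 2 for $\hat\gamma$, we get

$$1\le\|e_j-\gamma\|_1\le\rho,\qquad\|\hat\gamma-\gamma\|_1\lesssim\mu K_\Omega. \tag{20}$$

*Leaving out column $j$.* Let

$$\Delta=\tilde\theta-\tilde\theta_je_j-\theta^\circ=h-h_je_j-h^\circ.$$

Then $\Delta_j=0$, and $\|\Delta\|_0<2L$ by Lemma 2. Let $\zeta$ and $\zeta^\circ$ be the vectors in (2) for $\tilde\theta$ and $\theta^\circ$. Subtracting the two sets of conditions gives

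$$\langle X_k,\mathbf X\Delta+h_jX_j\rangle=-\lambda(\zeta_k-\zeta_k^\circ),\qquad k\ne j.$$

By (2), $(\zeta_k-\zeta_k^\circ)\Delta_k\ge0$. Multiplying by $\Delta_k$ and summing, we obtain $\langle\mathbf X\Delta,\mathbf X\Delta+h_jX_j\rangle\le0$. Hence $\|\mathbf X\Delta\|_n\le\sqrt2\,|h_j|$, and by (E1),

$$\|\Delta\|_1\le\sqrt{2L}\,\|\Delta\|_2\lesssim\sqrt K\,|h_j|. \tag{21}$$

*Bounding $b$ by $h_j$.* Since $z=u+\mathbf X(\gamma-\hat\gamma)$ and $h-h_je_j=h^\circ+\Delta$,

$$b=\langle u,\mathbf Xh^\circ\rangle+\langle\mathbf X(\gamma-\hat\gamma),\mathbf Xh^\circ\rangle+\langle z,\mathbf X\Delta\rangle.$$

Both $\gamma-\hat\gamma$ and $\Delta$ vanish at $j$. We bound the three terms by (E4), the first claim of Lemma 2, and (11), respectively. Then Lemma 2, (20) and (21) give

$$|b|\le\mu\|\mathbf Xh^\circ\|_n+2\lambda\|\hat\gamma-\gamma\|_1+\mu\|\Delta\|_1\lesssim\lambda\mu(\sqrt K+K_\Omega)+\mu\sqrt K\,|h_j|. \tag{22}$$

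*Bounding $h_j$ by $b$.* By (12), $th_j=\langle\mathbf X(e_j-\hat\gamma),\mathbf Xh\rangle-b$. The first claim of Lemma 2, Lemma 3 and (20) give

$$|h_j|\lesssim\lambda\|e_j-\hat\gamma\|_1+|b|\lesssim\lambda(\rho+\mu K_\Omega)+|b|. \tag{23}$$

By Assumptions 3 and 4, $\mu\sqrt K\le\kappa_\Omega/\sqrt c$, which we may take to be at most $1$. Substituting (23) into (22) yields

$$|b|\lesssim\lambda\mu(\rho\sqrt K+K_\Omega)+\frac{\kappa_\Omega}{\sqrt c}\,|b|.$$

The hidden factor depends only on $C_{\min}$ and $C_{\max}$. For $c$ large, the last term is absorbed into the left side, which proves (19). $\square$
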